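# Limits of Model-Agnostic Private Prediction with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily, Thakkar and Thakurta turn any learner with error $\tilde O(V/n)$ into an $(\epsilon,\delta)$-differentially private algorithm that answers $m$ classification queries with error $\tilde O\big(V/(\epsilon n)+mV^2/(\epsilon n)^2\big)$. Between queries, their algorithm updates a single counter. We determine how far the second term can be reduced without storing queries.

We give an explicit, efficiently learnable partial concept class of VC dimension $\Theta(V)$, whose examples have about $2d$ bits. For $V\le n$, $\epsilon\le1$, $\delta\le 1/(100n)$ and $d\ge 60(n+m)^4$, every private predictor with at most $d/3$ bits of writable memory has error $\Omega(\min\{1,mV/(\epsilon n)^2\})$ on this class. Computation and read-only storage are unrestricted. If the memory consists of $k\le V$ separately operated counters, the bound rises to $\Omega(\min\{1,mV^2/(k\epsilon^2n^2)\})$. Both bounds are tight up to logarithms once they exceed $V/(\epsilon n)$, whereas $3Vd$ bits suffice for error $\tilde O(V/(\epsilon n))$. For total classes, the lower bounds apply to wrappers that see the class only through a learner.

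## 1. Private Prediction: The Model

A predictor holds a private training set $S$ of $n$ labeled examples. It receives public queries $x_1,\dots,x_m$ one at a time, and answers each with $\hat y_j\in\{0,1,\perp\}$.

- **Privacy.** For every fixed query sequence, the answers are $(\epsilon,\delta)$-DP with respect to replacing one example of $S$.
- **Error.** Examples and queries are i.i.d. from a distribution labeled by a concept in a class $\mathcal H$. The error is the expected fraction of wrong answers, maximized over such distributions. The answer $\perp$ counts as wrong.

Concepts may be *partial* [Alon-Hanneke-Holzman-Moran'21]. In that case the distribution is supported where the target is defined.

The algorithm of [Bassily-Thakkar-Thakurta'18], henceforth BTT, trains an ensemble on disjoint chunks of $S$. It releases the majority label when a noisy test finds the vote stable, and it counts the unstable queries. Its analysis uses only the accuracy of the underlying learner, so it covers partial classes as well. For constant $\epsilon$, its error bound is near the non-private rate up to about $n/V$ queries and then grows linearly in $m$.

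## 2. Private Prediction: Restricting the Memory

Knowledge transfer stops this growth by keeping queries and training a new classifier on them. A lower bound must therefore limit what the predictor keeps. We use two limits.

**Predictors with $b$ bits.** The training set and a random seed of any size are read-only and free. In round $j$, an arbitrary function of $S$, the seed, $j$, $x_j$ and a $b$-bit memory gives the answer and the new memory. In particular, any number of models trained on $S$ are free.

**Predictors with $k$ counters.** From $S$ and a seed, training produces a randomized router and randomized rules $R_{c,t}$, for $c\in[k]$ and $t\ge0$. All counters start at $0$. Each query is handled with fresh coins, and without access to the round number:

1. The router sends the query to a counter $c$.
2. If $c$ has value $t$, then $R_{c,t}$ answers the query and decides whether to add one to $c$.

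The counters need not be public. BTT is a one-counter predictor, whether or not it redraws its noisy threshold after each unstable query.

**Goals:**

- Decide whether a better aggregation rule can improve $mV^2/n^2$ with one counter.
- Measure the value of further counters.
- Find how much memory it takes to remove the linear growth in $m$.

## 3. Related Work

- [Dwork-Feldman'18] study private prediction with a focus on a single query.
- Several algorithms avoid polynomial dependence on $m$ by keeping unlabeled points.
  - BTT and [Nandi-Bassily'20] use knowledge transfer.
  - [Naor-Nissim-Stemmer-Yan'23] retrain on past queries, and [Yan'26] records the unstable ones.
- [Naor-Nissim-Stemmer-Yan'23] also show that a predictor for unboundedly many queries, whose hypotheses ignore the queries, yields a private learner. This gives no rate in $m$ and does not cover BTT's counter.
- [Dwork-Naor-Vadhan'12] show that stateless mechanisms can answer only about $n^2$ arbitrary counting queries. [Cohen et al.'26] prove a related bound for mechanisms that forget earlier queries. Our predictors have state, and they need to be accurate only on i.i.d. queries from a learnable problem.
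- Space lower bounds for other private tasks appear in [Dinur-Stemmer-Woodruff-Zhou'23], under cryptographic assumptions, and in [Epasto-Lyu-Manurangsi'26], unconditionally.
- Partial classes built from random graphs are used in [arXiv:2612.36889] to separate online from private learning.
- We use two established tools.
  - One is fingerprinting [Bun-Ullman-Vadhan'14, Dwork et al.'15], in the score form of [Cai-Wang-Zhang'23].
  - The other is the small discrepancy of the inner product [Chor-Goldreich'88].

## 4. Results

Throughout, we assume

$$1\le V\le n,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\frac1{100n},\qquad d\ge60(n+m)^4. \tag{1}$$

The notation $\tilde O$ hides polylogarithmic factors in $n$, $m$ and $1/\delta$. The notation $\Omega$ hides only absolute constants. Items 1–3 concern the partial class $\mathcal H_{V,d}$ of Section 5.

1. **A lower bound for all private predictors with at most $d/3$ bits** (Theorem 1).
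   - The error is $\Omega(\min\{1,mV/(\epsilon n)^2\})$.
2. **A trade-off for $k\le V$ counters** (Theorem 2).
   - For $m\ge k\epsilon n/V$, the optimal error is $\min\{1,mV^2/(k\epsilon^2n^2)\}$ up to logarithms.
   - The case $k=1$ is BTT's rate. The case $k=V$ matches item 1.
3. **A predictor with $3Vd$ bits and error $\tilde O(V/(\epsilon n))$** (Theorem 3).
   - For $V=1$, the memory limit in item 1 is therefore tight within a constant factor.
4. **Extension** to total binary classes, for black-box wrappers (Corollary 4).

## 5. Generic paradigm for lower bounds

**Idea.** Every example carries a classifier and has a hidden level. Its classifier is correct on all higher levels, and fades smoothly into noise on lower levels.

- A learner only needs to find its lowest example.
- A private predictor could use a low query as a public classifier. With little memory, however, it cannot evaluate one query's classifier on another query.
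- It must then rely on the training set. Its accuracy has to rise from at most $1/2$ to nearly $1$ as the query's level grows, and this rise can be traced to individual training examples.

### The class and its learner

A point is a triple $x=(g,p,q)\in[V]\times\mathbb F_2^d\times\mathbb F_2^d$, and $g$ is its *group*. Define

$$\mathrm{vote}(z,x)=\langle p(z),q(x)\rangle\in\{0,1\}.$$

A partial function $h$ belongs to $\mathcal H_{V,d}$ if, within each group, its domain can be ordered so that $\mathrm{vote}(z,x)=h(x)$ whenever $z$ precedes $x$.

Any set with one point in each group is shattered. On $\ell$ points of one group, a concept is determined by the earliest point and its label, so there are at most $2\ell$ patterns. The VC dimension therefore lies between $V$ and $2V$.

The *rule of* $(z,y)$ predicts $y$ at $z$, and $\mathrm{vote}(z,x)$ at every other point $x$ of its group. In each group, the learner $\mathcal A$ outputs the rule of the first training example whose rule fits all training examples of that group. If there is none, it predicts $0$ on the group. This takes polynomial time.

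**Lemma 1.** *Run $\mathcal A$ on $s\ge2$ i.i.d. examples labeled by a concept in $\mathcal H_{V,d}$, and fix a group. With probability at least $1-\beta$, the misclassified points in that group have mass at most $\ln((s+1)/\beta)/(s-1)$.*

*Proof.* If the group contains training examples, the earliest one in the target's order gives a consistent rule. So the output always fits the sample. It is one of at most $s+1$ candidates, each determined by at most one example. A candidate with error mass above $\alpha$ fits the other examples with probability at most $e^{-\alpha(s-1)}$. Take a union bound. ∎

### Planting votes

Put $M=(n+m)^2$ and $\zeta=2^{M^2-d/6}$. By (1), $\zeta\le2^{-9(n+m)^4}$.

Consider at most $M$ points $x_a$ with fixed groups. Let $E$ be a set of ordered pairs of distinct indices, and let $G\in\{0,1\}^E$. Write $\mu_G$ for the uniform distribution on all the vectors $p_a,q_a$, conditioned on $\mathrm{vote}(x_a,x_{a'})=G_{aa'}$ for every $(a,a')\in E$.

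A $[0,1]$-valued function $f$ of the points *separates* $(a,a')$ if, once the other points are fixed, it is an average of sums of at most $2^{d/3}$ products $f_1(x_a)f_2(x_{a'})$ of $[0,1]$-valued functions. This holds, for instance, when $f$ ignores one of the two points.

**Lemma 2.** *The distribution $\mu_G$ is well defined, and:*

*(i) If $G'$ is the restriction of $G$ to $E'\subseteq E$, and $f$ separates every pair in $E\setminus E'$, then $|\mathbb E_{\mu_G}f-\mathbb E_{\mu_{G'}}f|\le3\zeta$.*

*(ii) With probability at least $1-\zeta$ under $\mu_G$, the vectors $p_a$ are linearly independent, and so are the vectors $q_a$.*

*Proof.* For $Y\subseteq E$, let $\chi_Y=\prod_{(a,a')\in Y}(-1)^{\langle p_a,q_{a'}\rangle+G_{aa'}}$. With expectations over uniform vectors, define

$$L_G(f)=2^{|E|}\,\mathbb E\big[f\cdot\mathbf 1(\text{the votes match }G)\big]=\sum_{Y\subseteq E}\mathbb E[f\chi_Y].$$

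Suppose $Y$ contains a separated pair $(a,a')$. Fix every vector except $p_a$ and $q_{a'}$. Each product in $f$ then contributes a term

$$\mathbb E\big[F_1(p_a)F_2(q_{a'})(-1)^{\langle p_a,q_{a'}\rangle}\big],\qquad |F_1|,|F_2|\le1.$$

This is at most $2^{-d/2}$ in absolute value, because the $2^d\times2^d$ Hadamard matrix has norm $2^{d/2}$. Hence $|\mathbb E[f\chi_Y]|\le2^{-d/6}$. Summing over $Y\not\subseteq E'$ gives $|L_G(f)-L_{G'}(f)|\le\zeta$.

Taking $f=1$ and $E'=\emptyset$ gives $|L_G(1)-1|\le\zeta$, so $\mu_G$ exists. It also shows that $\mathbb E_{\mu_G}f=L_G(f)/L_G(1)$ is within $\zeta$ of $L_G(f)$. The same holds for $G'$, and (i) follows.

For uniform vectors, the independence in (ii) fails with probability at most $2^{M+1-d}$. The density of $\mu_G$ is at most $2^{M^2+1}$. The product of these numbers is at most $\zeta$. ∎

### The decoupled experiment

A *profile* $(g,u,y)$ consists of a group, a level $u\in(0,1]$ and a label. The label is always an independent fair bit. Let $\nu_0$ be the uniform distribution of $(g,u)$.

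Given the profiles, we draw all votes independently. Votes between different groups are fair bits. Within a group, a point of level $v$ votes for the wrong label of a point of level $u$ with probability

$$\sin^2\psi(v/u),\qquad \psi(r)=\frac\pi4\min\{1,\max\{0,\ln r\}\}. \tag{2}$$

This probability is $0$ for $v\le u$ and $1/2$ for $v\ge eu$.

For a distribution $\nu$ of $(g,u)$, the experiment $\mathrm{Dec}(\nu)$ runs as follows.

1. Draw $n$ training profiles using $\nu_0$, and draw the votes $G$ among them.
2. Draw the training vectors from $\mu_G$, conditioned on the independence in Lemma 2(ii).
3. For each query independently, draw a profile using $\nu$. Then draw its *ballot*, which consists of its $n$ votes on the training points and their $n$ votes on it.
4. Draw the query's vectors uniformly among those that produce this ballot.

Votes between two queries are not planted, so the data need not be consistent with $\mathcal H_{V,d}$.

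Every ballot is produced by exactly $2^{2d-2n}$ pairs of vectors. Hence, given all profiles and all drawn votes $G$, the vectors follow $\mu_G$ conditioned on an event of probability at least $1-\zeta$. In particular,

$$\text{their law is within }\zeta\text{ of }\mu_G\text{ in total variation.} \tag{3}$$

The next lemma uses the memory bound and does not use privacy.

**Lemma 3.** *A predictor with at most $d/3$ bits and error $\alpha$ on $\mathcal H_{V,d}$ has error at most $2\alpha+6\zeta$ in $\mathrm{Dec}(\nu_0)$.*

*Proof.* Draw $M$ profiles using $\nu_0$, votes $G$ on all ordered pairs, and vectors from $\mu_G$. Let $D$ be uniform on the resulting labeled points. By Lemma 2(ii), the points are distinct except with probability $\zeta$. When they are distinct, ordering each group by level shows that $D$ is labeled by a concept in $\mathcal H_{V,d}$. So the error averaged over $D$ is at most $\alpha+\zeta$.

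The $n+m$ indices sampled from $[M]$ are distinct with probability at least $1/2$. Conditioned on this, the error is at most $2\alpha+2\zeta$.

Fix such indices, the profiles, $G$, and a round $j$. Let $f$ be the probability that answer $j$ is wrong, as a function of the points. It ignores the unsampled points.

It also separates any two queries, say those of rounds $l<l'$. If $j\le l$, it ignores the later query. Otherwise, fix the seed and sum over the contents $\sigma$ of the memory after round $l$. Each summand is a product of two indicators: that the memory equals $\sigma$, and that the run continued from $\sigma$ errs in round $j$. The first ignores query $l'$, and the second ignores query $l$.

By Lemma 2(i), we can drop all constraints involving an unsampled point or two queries, at a cost of $3\zeta$. By (3), the resulting experiment is within $\zeta$ of $\mathrm{Dec}(\nu_0)$. ∎

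### Tracing the rise in accuracy

The next lemma uses privacy and does not use the memory bound. In $\mathrm{Dec}(\nu)$, let $\mathrm{acc}_j(g,u)$ be the probability that answer $j$ is correct when query $j$ is given group $g$ and level $u$. The earlier queries still follow $\nu$.

**Lemma 4.** *Let the predictor be $(\epsilon,\delta)$-DP, and let $1\le m'\le m$. Suppose that $\nu$ has constant density $\lambda$ on $\{g\}\times(0,\theta]$, where*

$$\theta\le\min\Big\{1,\frac{\lambda m'V^2}{(120\epsilon n)^2}\Big\}.$$

*Then $\frac1{m'}\sum_{j\le m'}\mathrm{acc}_j(g,u)\le\frac34$ for every $u\in(0,\theta]$.*

*Proof.* The hypothesis remains true when $\theta$ decreases, so it suffices to treat $u=\theta$.

**Scores.** Suppose that training point $i$ and query $j$ are both in group $g$, with levels $v$ and $u\le\theta$ respectively. Let $s_{ij}$ be the derivative in $u$ of the log-probability of the two votes between them. In all other cases, set $s_{ij}=0$. We ignore the null event $u\in\{v/e,v,ev\}$.

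A Bernoulli variable with parameter $\sin^2\psi$ has Fisher information $4$ with respect to $\psi$. By (2), exactly one of the two votes has a varying parameter when $v/e<u<ev$, and neither does otherwise. So, given the profiles, $s_{ij}$ has mean zero and second moment

$$I(u,v)=\frac{\pi^2}{4u^2}\,\mathbf 1(v/e<u<ev).$$

Direct integration gives

$$\int I(u,v)\,du\le\frac6v,\qquad \int\sqrt{I(u,v)}\,du\le\pi. \tag{4}$$

Let $C_j$ indicate that answer $j$ is correct, and put

$$Z_i=\sum_{j\le m'}C_js_{ij},\qquad B_i=\sum_{j\le m'}|s_{ij}|.$$

By (4), $\mathbb EB_i\le\pi\lambda m'/V$.

**Accuracy makes the scores large.** Fix $j$. Condition on the training profiles and vectors, the seed, and the earlier queries. Let $A(u)$ be the conditional accuracy on a query of group $g$ and level $u$.

The query's vectors depend on its level and label only through its ballot $w$. Therefore

$$A(u)=\frac12\sum_{y,w}P_{u,y}(w)\,\rho(y\mid w),$$

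where $P_{u,y}$ is the law of the ballot and $\rho(y\mid w)$ is the probability of answering $y$. The function $A$ is continuous and piecewise smooth. Since $P_{u,y}$ is a product over the training points, $A'(u)$ is the conditional mean of $C_j\sum_is_{ij}$ at level $u$, for almost every $u\le\theta$.

When $eu$ is below every training level, the ballot's law depends on neither $u$ nor $y$. On that range, $A$ is constant and at most $1/2$. Integrating $\lambda A'$ over $(0,\theta]$, removing the conditioning and summing over $j$ gives

$$\sum_i\mathbb EZ_i\ \ge\ \lambda\sum_{j\le m'}\Big(\mathrm{acc}_j(g,\theta)-\frac12\Big). \tag{5}$$

**Privacy makes the scores small.** Fix $i$, and condition on all profiles and all drawn votes $G$. Now $Z_i$ is a function of the answers, and $|Z_i|\le B_i$.

Let $Z_i'$ be the same function of the answers when example $i$ is replaced by a fixed dummy example and the queries are unchanged. Applying privacy to the positive and negative parts gives

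$$\mathbb EZ_i\le\mathbb EZ_i'+2\epsilon\,\mathbb E|Z_i'|+2\delta B_i.$$

Let $G'$ omit every vote involving training point $i$. By (3) and Lemma 2(i), the law of the other points is within $4\zeta$ of their law under $\mu_{G'}$. Define $Z_i''$ like $Z_i'$, with the same scores, but with those points drawn from $\mu_{G'}$. Then

$$\mathbb EZ_i\le\mathbb EZ_i''+2\epsilon\,\mathbb E|Z_i''|+(2\delta+16\zeta)B_i. \tag{6}$$

Now average over $G$. Given the profiles, the scores $s_{i1},\dots,s_{im'}$ are independent and have mean zero. They are also independent of the answers that define $Z_i''$. Hence $\mathbb EZ_i''=0$.

Next condition only on profile $i$, with level $v$. By (4), the second moment of $Z_i''$ is at most $6\lambda m'/v$. It is zero unless $i$ is in group $g$ and $v<e\theta$. Thus

$$\mathbb E|Z_i''|\le\frac1V\int_0^{e\theta}\sqrt{\frac{6\lambda m'}v}\,dv\le\frac{9\sqrt{\lambda m'\theta}}V.$$

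Average (6), sum over $i$, and compare with (5):

$$\frac1{m'}\sum_{j\le m'}\mathrm{acc}_j(g,\theta)-\frac12\ \le\ \frac{18\epsilon n}V\sqrt{\frac\theta{\lambda m'}}+\pi n(2\delta+16\zeta)\ \le\ 0.15+0.1.\qquad∎$$

## 6. Privately answering classification queries with bounded memory

### Arbitrary memory

**Theorem 1.** *Assume (1). Every $(\epsilon,\delta)$-DP predictor for $\mathcal H_{V,d}$ with at most $d/3$ bits has error at least*

$$\frac1{10}\min\Big\{1,\frac{mV}{(120\epsilon n)^2}\Big\}.$$

*Proof.* Call the minimum $\theta$. Apply Lemma 4 to each group, with $\nu=\nu_0$, $\lambda=1/V$ and $m'=m$. A query has level at most $\theta$ with probability $\theta$, so the error in $\mathrm{Dec}(\nu_0)$ is at least $\theta/4$. By Lemma 3, the error on $\mathcal H_{V,d}$ is at least $\theta/8-3\zeta\ge\theta/10$. ∎

### Counters

**Theorem 2.** *Assume (1), and let $1\le k\le V$. For the class $\mathcal H_{V,d}$:*

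*(i) Every $(\epsilon,\delta)$-DP predictor with $k$ counters has error $\Omega\big(\min\{1,\ mV^2/(k\epsilon^2n^2)\}\big)$.*

*(ii) Some $(\epsilon,\delta)$-DP predictor with $k$ counters has error $\tilde O\big(V/(\epsilon n)+mV^2/(k\epsilon^2n^2)\big)$.*

**Idea.** We send one random group about $V/k$ times its usual share of low-level queries. This typically speeds up the counters by only a constant factor. The predictor therefore keeps using accurate rules for a constant fraction of the run, and Lemma 4 applies with a larger $\lambda$.

*Proof of (i).* Set

$$\theta=\min\Big\{1,\frac{mV^2}{2\cdot10^4\,k\,(120\epsilon n)^2}\Big\},\qquad \gamma=\frac\theta{2k},\qquad m'=\Big\lceil\frac m{10^4}\Big\rceil.$$

Let $Q_g$ be uniform on $\{g\}\times(0,\theta]$, and let $\nu_g=(1-\gamma)\nu_0+\gamma Q_g$. On that set, $\nu_g$ has constant density at least $1/(2k)$.

Choose $g\in[V]$ and $j\in[m']$ uniformly. Run $\mathrm{Dec}(\nu_g)$ for $j-1$ rounds, and then ask a *probe* query drawn using $Q_g$. By Lemma 4,

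$$\Pr[\text{the probe is misclassified}]\ge\tfrac14. \tag{7}$$

We now bound this probability from above. Condition on the training profiles and vectors, the router, and the rules. Queries drawn using a fixed $\nu$ are then i.i.d. Let $\eta$ be the conditional error in $\mathrm{Dec}(\nu_0)$.

Suppose counter $c$ has value $t$. For a query drawn using $\nu_0$, let

- $r_{ct}$ be the probability that it is routed to $c$ and increments $c$;
- $\eta_{ct}$ be the probability that it is routed to $c$ and is misclassified.

Define $r^g_{ct}$ and $\eta^g_{ct}$ in the same way using $Q_g$. Since $\frac\theta V\sum_gQ_g\le\nu_0$,

$$\mathbb E_g\,r^g_{ct}\le r_{ct}/\theta,\qquad \mathbb E_g\,\eta^g_{ct}\le\eta_{ct}/\theta. \tag{8}$$

Under $\nu_0$, counter $c$ stays at $t$ for a geometric time with mean $\tau_{ct}=1/r_{ct}\in[1,\infty]$. Let $t_c$ be the least $t$ with $\tau_{c0}+\dots+\tau_{ct}\ge m/4$. Call the values $t\le t_c$ *early*, and the others *late*.

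**Errors at early values.** Let $N_{ct}$ be the expected number of rounds of $\mathrm{Dec}(\nu_0)$ that begin with counter $c$ at $t$. Then $m\eta=\sum_{c,t}N_{ct}\eta_{ct}$.

By Markov's inequality, a given early value is reached within $m/2$ rounds with probability at least $1/2$. A geometric variable with mean $\tau$, truncated at an integer $L$, has mean at least $\frac12\min\{\tau,L\}$. So for early $t$,

$$N_{ct}\ge\tfrac14\min\{\tau_{ct},m/2\}.$$

Under $\nu_g$, the increment probability is at least $r_{ct}/2$. The expected number of rounds at an early value $t$ is therefore at most $\min\{2\tau_{ct},m\}\le8N_{ct}$. By (8), the probe is handled at an early value and misclassified with probability at most

$$\frac1{m'}\sum_{c,t}8N_{ct}\frac{\eta_{ct}}\theta\ \le\ \frac{8\cdot10^4\,\eta}\theta. \tag{9}$$

**Late values are rarely used.** If $\tau_{ct_c}=\infty$, then by (8) counter $c$ never passes $t_c$ under any $\nu_g$. Consider the remaining counters, and give each early value $t$ the weight $\tau_{ct}$.

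Call an early value *fast for $g$* if $\gamma r^g_{ct}>16r_{ct}$. By (8), a given value is fast for at most a $1/(32k)$ fraction of the groups. Call $g$ *bad* if, for some counter, its fast values carry more than half of the weight. By Markov's inequality and a union bound, at most $1/16$ of the groups are bad.

Fix a group $g$ that is not bad, and a counter $c$. The early values that are not fast have total weight at least $m/8$. Under $\nu_g$, each has increment probability at most $17r_{ct}$. It therefore lasts at most $\tau_{ct}/544$ rounds with probability at most $1/32$.

Apply Markov's inequality once more. With probability at least $15/16$, values of total weight at least $m/16$ each last longer than $\tau_{ct}/544$. In that case, the counter stays early for more than $m/8704$ rounds, and hence in all of the first $m'$ rounds.

The routing of the probe is independent of the counter values. So the probe is handled at a late value with probability at most $1/16+1/16=1/8$.

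**Conclusion.** Combine this with (7) and (9), and remove the conditioning. The error in $\mathrm{Dec}(\nu_0)$ is $\mathbb E\eta\ge\theta/(64\cdot10^4)$. The counters occupy $k\lceil\log_2(m+1)\rceil\le d/3$ bits, so Lemma 3 applies. Since $\theta\ge2^{-29}/n^2$, its $6\zeta$ term is less than half of this bound. The error on $\mathcal H_{V,d}$ is therefore $\Omega(\theta)$. ∎

*Proof of (ii).* We use BTT's aggregator, which takes $K$ classifiers and a cut-off $T$. It has the following guarantees.

- It is $(\epsilon,\delta)$-DP with respect to changing one classifier.
- It aborts only after more than $T$ answers of $\perp$.
- Suppose $K\ge C\sqrt{T\log(1/\delta)}\,\log(m/(\delta\beta))/\epsilon$ for a suitable constant $C$. With probability at least $1-\beta$, until it aborts, it returns the majority label whenever at least $2K/3$ classifiers agree.

Train $\mathcal A$ on $K$ disjoint chunks of $S$. Divide the groups into $k$ bundles of at most $\lceil V/k\rceil$ groups each. Route each query to a separate aggregator for its bundle, run with parameters $(\epsilon/2,\delta/2)$ and $\beta=1/n^2$. This is a coarse form of the individual charging in [Kaplan-Mansour-Stemmer'21].

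Replacing an example changes one classifier, and only on the groups of the old and new examples. At most two aggregators are affected, so the predictor is $(\epsilon,\delta)$-DP.

Suppose $K\le n/2$. By Lemma 1, with probability at least $1-1/n$, every classifier has error mass at most $a=\tilde O(VK/(kn))$ in every bundle. The points of a bundle on which more than $K/3$ classifiers err then have mass at most $3a$. By a Chernoff bound, with probability at least $1-1/n$, no bundle receives more than $T=O(ma+\log(2n))$ such queries.

The requirement $K\ge\tilde O(\sqrt T/\epsilon)$ is met by some

$$K=\tilde O\Big(\frac1\epsilon+\frac{mV}{k\epsilon^2n}\Big).$$

The error is then at most $3ka+O(1/n)=\tilde O(VK/n)$, as claimed. If this $K$ exceeds $n/2$, the claimed bound is trivial. ∎

## 7. Escaping the bound via Knowledge Transfer

**Idea.** As in learning with public data [BTT, Alon-Bassily-Moran'19], we build the final classifier from public points. For our class, one query per group is enough.

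**Theorem 3.** *Assume (1). There is an $(\epsilon,\delta)$-DP predictor for $\mathcal H_{V,d}$ with at most $3Vd$ bits and error $\tilde O(V/(\epsilon n))$.*

*Proof.* We may assume $\epsilon n\ge2$. We use the sparse-vector test [Dwork-Roth'14, §3.6]. It examines up to $s$ counts of sensitivity one, and stops at the first that it judges to be below a threshold. It is $\epsilon'$-DP. With probability at least $1-\beta$, it judges correctly every count farther than $8\ln(2s/\beta)/\epsilon'$ from the threshold.

Let $m_1=\lceil\epsilon n\rceil$. The predictor works as follows.

1. Answer the first $\min\{m,m_1\}$ queries by Theorem 2(ii), with $k=V$ and parameters $(\epsilon/2,\delta)$.
2. During these rounds, run one sparse-vector test per group, with $\epsilon'=\epsilon/4$. A query $x$ supplies two candidates, the rules of $(x,0)$ and $(x,1)$. A candidate's count is its number of mistakes on the training examples of its group. Store the first accepted candidate.
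3. Answer later queries with the stored rule of their group, or with $0$ if there is none.

Each group needs a counter and $2d+2$ further bits, so the memory is at most $3Vd$. Replacing an example affects at most two tests, and step 3 is post-processing. The predictor is therefore $(\epsilon,\delta)$-DP.

Step 1 has error $\tilde O(V/(\epsilon n))$. For step 3, the following statements hold in all groups except with probability $O(1/n)$.

By Lemma 1, $\mathcal A$ run on the first $m_1$ queries with their true labels has error mass $\tilde O(1/(\epsilon n))$ in each group. If the group received no query, this rule is the constant $0$, which step 3 uses. Otherwise it is one of the candidates.

The candidates are independent of $S$. By Chernoff bounds, each candidate's count is within a factor of two of $n$ times its error mass, up to an additive $O(\log n)$. A threshold of $\tilde O(1/\epsilon)$ therefore ensures that some candidate is accepted, and that the accepted one has error mass $\tilde O(1/(\epsilon n))$. Summing over the groups completes the proof. ∎

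## 8. Extension: black-box wrappers for total classes

A *black-box wrapper* receives a learner and the numerical parameters, but no description of the class or its domain. We require it to be private on all training sets and queries in the learner's input format. BTT's algorithm is such a wrapper.

**Corollary 4.** *Assume (1), and give the learner $\mathcal A$ to an $(\epsilon,\delta)$-DP black-box wrapper with at most $d/3$ bits, or with $k\le V$ counters. There is a total binary class of VC dimension at most $V$ such that:*

- *$\mathcal A$ learns it with expected error $\tilde O(V/s)$ from $s$ examples, under every realizable distribution;*
- *the wrapper's error on it obeys the lower bound of Theorem 1, or of Theorem 2(i), respectively.*

*Proof.* The wrapper equipped with $\mathcal A$ is a predictor for $\mathcal H_{V,d}$. The relevant theorem gives a target $h$ and a distribution on which its error is large.

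Take the domain of $h$ as the whole domain. Let the class consist of all functions that agree with $h$ except possibly at the earliest point of each group. It is total and has VC dimension at most $V$. The definition of $\mathcal H_{V,d}$ places no constraint on the label of an earliest point, so every member belongs to $\mathcal H_{V,d}$. Lemma 1 gives the guarantee for $\mathcal A$. ∎

## 9. Summary

Under (1), private prediction for $\mathcal H_{V,d}$ has the following error rates, up to logarithms and capped at a constant.

| Writable memory | Error | Status |
|---|---|---|
| One counter | $mV^2/(\epsilon n)^2$ | Tight for $m\ge\epsilon n/V$; attained by BTT |
| $k\le V$ counters | $mV^2/(k\epsilon^2n^2)$ | Tight for $m\ge k\epsilon n/V$ |
| From $V\lceil\log_2(m+1)\rceil$ to $d/3$ bits | $mV/(\epsilon n)^2$ | Tight for $m\ge\epsilon n$ |
| $3Vd$ bits | $V/(\epsilon n)$ | Upper bound for every $m$ |

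A model-agnostic method can thus gain at most a factor of $\tilde O(V)$ over BTT's rate in the worst case, unless its memory can hold a constant fraction of a query.

Two questions remain open:

1. Does Theorem 1 hold for a total binary class that is fully known to the predictor?
2. For large $V$, what is the error when the memory lies between $d/3$ and $3Vd$ bits?
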